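# A Sharp Local Limit on the Accuracy per SVD of Lipschitz Algorithms for Low Rank and Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The smoothed ℓ₀ method of Zarmehi, Amini, and Marvasti alternates a map on singular values with a map on entries. We ask how fast any algorithm of this form can be. We allow arbitrary Lipschitz maps, memory, and linear filters, with bounds independent of the dimension $n$, and fix the number $t$ of rounds as $n\to\infty$. The outliers are independent, with Gaussian amplitudes and position-dependent probabilities. Consider any well-conditioned matrix of rank proportional to $n$ whose tangent space satisfies a delocalization condition. We determine, to leading order, the least mean squared error for recovering a small random perturbation of it in $t$ rounds. The asymptotic gain per round is at most the factor by which the corruption odds can be multiplied before the clean entries fall to the number of degrees of freedom. For uniform leverage and corruption, the two smoothed ℓ₀ gradient steps attain the optimum, with suitable widths, step sizes, and damping. We also prove a weaker explicit bound for Gaussian-factor matrices without a warm start.**

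***Index Terms*—Iteration complexity, low rank recovery, lower bound, robust PCA, smoothed ℓ₀ norm, unrolled networks.**

## I. Introduction

Background subtraction in video and shadow removal from face images both lead to the model

$$Y=L+E,\qquad Y\in\mathbb R^{n\times n},\tag{1}$$

in which $L$ has low rank and $E$ is sparse [1], [2]. Many solvers alternate two operations. One computes a Singular Value Decomposition (SVD) and changes the singular values. The other changes each entry separately. The SVD dominates the run-time.

In the LSD-SN algorithm of Zarmehi, Amini, and Marvasti [1], these operations are gradient steps on a smoothed rank and a smoothed ℓ₀ norm. Their theorem concerns exact minimizers as the smoothing width tends to zero, and it gives no rate. The smoothing family, the step sizes, and the schedule of widths are left to the user. We determine what the best choices can achieve near a solution.

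### A. Approach

We count *rounds*, each consisting of SVD steps and linear filters followed by one entrywise step. The maps are arbitrary, but their Lipschitz constants and the number of stored matrices are independent of $n$. The number $t$ of rounds is fixed as $n\to\infty$. Entry $j$ is corrupted independently with probability $p_j$, by a Gaussian amount. We prove three results.

1) Let $L_0$ be a known, well-conditioned matrix of rank $r\sim\rho n$ whose tangent space is delocalized as in Definition 2. Let $L$ be a random rank-preserving perturbation of size $\eta$. As $\eta\to0$, the least error per entry after $t$ rounds is asymptotic to $\eta^2m_t$, where $m_t$ is given by an explicit recursion (Theorem 3).

2) Suppose that the expected number of clean entries is at least $r(2n-r)$, and define $\beta_*\ge1$ by
$$\sum_j\frac{1}{1+\beta_*\,p_j/(1-p_j)}=r(2n-r).\tag{2}$$
Then $m_t\ge c\,\beta_*^{-t}/(t+1)$. For uniform leverage and $p_j=p$, with $\tau=\rho(2-\rho)$,
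$$m_t\to\frac{p\tau}{1+\beta_*+\dots+\beta_*^t},\qquad \beta_*=\frac{(1-p)(1-\tau)}{p\tau}\tag{3}$$
(Theorem 1). In this case, retuned versions of the steps of [1] are optimal.

3) For Gaussian factors, uniform $p$, and no warm start, the error is at least a constant times $[p\rho/((1-p)(1-\rho))]^t$ when $p<1-\rho$ (Corollary 1).

The lower bounds hold even if the algorithm is told the outlier positions.

### B. Related Works

Vu, Chunikhina, and Raich [4] found the local rate of one method, iterative hard thresholding for matrix completion, and estimated it at proportional rank. Our bounds cover a whole class of methods.

Our recursion is Gaussian expectation propagation [5], which in the uniform case takes the form of orthogonal message passing [6]. Such iterations have been developed for low rank recovery and compressive robust PCA [7], [8]. The authors of [7] observe that their state evolution is inaccurate for matrix completion. In [9], a conjectured state evolution is tested numerically on robust PCA at proportional rank. We do not claim the iteration as new. Our contributions are its optimality at deterministic matrices with nonuniform corruption, and the law (2).

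The closest lower bounds are those of Celentano, Montanari, and Wu [10] and Montanari and Wu [11]. They concern methods that multiply vectors by a Gaussian design matrix, or by a fixed-rank signal plus Gaussian noise. They do not allow SVD steps or arbitrary filters. Our proof uses no state evolution.

Lemma 1 is a variant of the asymptotic freeness of incoherent projections and random masks; see Kunisky [12]. Bounding a graph sum by a product of operators is an idea of Mingo and Speicher [13], and diagram methods for iterations on deterministic matrices appear in [14]. Testing against long alternating products through Gaussian integration by parts resembles the analysis of Forrelation [15].

### C. Outline

Section II defines the algorithms and the data. Section III presents the recursion and bounds its rate. Section IV proves that it is optimal. Section V applies the bounds to the parameters used in [1], and Section VI concludes.

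## II. Preliminaries

### A. Notations

Put $N=n^2$. We identify $n\times n$ matrices with vectors in $\mathbb R^N$, so one index $j$ denotes a position. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for its inner product. The diagonal part of $X$ is $\operatorname{Diag}X$. Entrywise product and division are $\odot$ and $\oslash$. For an estimate $\hat L$, let
$$\operatorname{MSE}(\hat L)=\mathbb E\|\hat L-L\|_F^2/N.$$
All objects are sequences in $n$. Constants $c$, $C$, and those in $O(\cdot)$ do not depend on $n$, and $o(\cdot)$ refers to $n\to\infty$.

### B. The Family of Algorithms

**Definition 1.** Fix $\Lambda$. A *state* is a list of at most $\Lambda$ real $n\times n$ matrices, with the Euclidean norm. There are three kinds of layers.

1) An *entrywise layer* applies to the entries at each position $j$ a $\Lambda$-Lipschitz map $\phi_j$ with $\|\phi_j(0)\|\le\Lambda$.
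2) A *spectral layer* replaces each matrix $U\Sigma V^T$ in the list by $Ug(\Sigma)V^T$. Each matrix has its own $\Lambda$-Lipschitz function $g$ with $g(0)=0$.
3) A *linear layer* is any linear map of states with norm at most $\Lambda$.

A *round* consists of at most $\Lambda$ spectral or linear layers followed by one entrywise layer. A *$t$-round algorithm* is an entrywise layer followed by $t$ rounds, and it outputs one matrix. The maps may depend on $n$ and on all parameters of the model.

Spectral layers are $\Lambda$-Lipschitz in the Frobenius norm [16]. Hence every $t$-round algorithm is $O(1)$-Lipschitz.

**Remark 1.** Each inner iteration of LSD-SN is one round, provided that the smoothing function has a bounded second derivative and the step sizes are $O(\delta^2)$, where $\delta$ is the width. Remark 3 treats its data-dependent initial width. The class also contains augmented Lagrangian iterations [3] with bounded parameter ratios, momentum, and unrolled networks with bounded filters. Discontinuous thresholds are not included.

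### C. The Data Model

Fix $\sigma>0$. The sparse component is
$$E=\sigma\,M\odot G,\qquad M_j\sim\operatorname{Bernoulli}(p_j),\quad G_j\sim\mathcal N(0,1).$$
We also use a matrix $\Theta$ of standard Gaussian entries. All these variables are independent. Define the $N\times N$ diagonal matrices
$$Q=\operatorname{diag}(1-M_j),\qquad \kappa=\operatorname{diag}\Big(\frac{p_j}{1-p_j}\Big),\qquad \Delta=\operatorname{diag}\Big(\frac{1-M_j}{1-p_j}-1\Big).$$
Then $\mathbb E\Delta=0$, and
$$(\Delta-\kappa)Q=0,\qquad (I+\Delta)(I-Q)=0.\tag{4}$$

Let $P$ be a deterministic orthogonal projection on $\mathbb R^N$, and put $\tau=\operatorname{tr}P/N$. The main example is the tangent projection at a rank-$r$ matrix $L_0$ with column and row projections $P_U$ and $P_V$:
$$PX=X-(I-P_U)X(I-P_V),\qquad \operatorname{tr}P=r(2n-r).\tag{5}$$

**Definition 2.** The pair $(P,p)$ is *delocalized* if the following hold.

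1) For some $c_0>0$ and all $j$, we have $P_{jj}\ge c_0$ and $c_0\le p_j\le1-c_0$.
2) Every fixed expression built from $I$, $P$, and $\operatorname{diag}(p_j)$ by linear combinations, products, and $\operatorname{Diag}$ has off-diagonal entries tending to zero uniformly.

The pair is *homogeneous* if $p_j=p\in(0,1)$, if $\tau$ converges in $(0,1)$, and if all entries of $P-\tau I$ tend to zero uniformly.

**Remark 2.** A homogeneous pair is delocalized, since every expression is within $o(1)$ in norm of a combination of $I$ and $P$. For uniform $p$, the projection (5) is homogeneous if the entries of $P_U-\rho I$ and $P_V-\rho I$ tend to zero uniformly. This is a weak form of the strong incoherence of [17].

Nonuniform examples also exist. Split the rows and the columns into finitely many groups of linear size, and let $p_j\in(0,1)$ depend only on the two groups. Let $L_0=D_1\Phi_1\Phi_2^TD_2/\sqrt r$, where the $\Phi_i$ are standard Gaussian $n\times r$ matrices, $r/n\to\rho\in(0,1)$, and the $D_i$ are diagonal with a fixed positive value on each group.

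Any product of $P_U$ and group projections is invariant in law under conjugation by rotations within the groups. By concentration on the orthogonal group, it is almost surely entrywise within $o(1)$ of a diagonal matrix constant on the groups. The same holds for $P_V$. By induction, every expression in Definition 2 is within $o(1)$ in norm of a bounded combination of Kronecker products of such products. The diagonal of $P_U$ is bounded below because $D_1$ is well conditioned. The pair is therefore almost surely delocalized.

## III. The Optimal Iteration

### A. Main Idea

Suppose first that $x=P\Theta$ is to be estimated from its clean entries $Qx$. We alternately insert the clean entries and predict each entry from all the others.

Put $V_0=\operatorname{Diag}P$ and $A_0=P-V_0$. For $k\ge1$, define
$$\begin{aligned}\Gamma_k&=(P+\kappa V_{k-1})^{-1},\\ V_k&=(\operatorname{Diag}\Gamma_k)^{-1}-\kappa V_{k-1},\\ A_k&=(\operatorname{Diag}\Gamma_k)^{-1}\Gamma_k-I.\end{aligned}\tag{6}$$
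Write $v_{k,j}$ for the diagonal entries of $V_k$, and set
$$m_t=\frac1N\sum_jp_jv_{t,j}.\tag{7}$$
Since $1/\Gamma_{jj}=\min\{b^T\Gamma^{-1}b:b_j=1\}$ for positive definite $\Gamma$, we have
$$v_{k,j}=\min_{b:\,b_j=1}\Big\{b^TPb+\sum_{i\ne j}\kappa_iv_{k-1,i}b_i^2\Big\}.\tag{8}$$

Assume that $(P,p)$ is delocalized. If $b_j=1$, then $P_{jj}\le\|Pb\|+(\sum_{i\ne j}b_i^2)^{1/2}$. Thus (8) gives $c_k\le v_{k,j}\le1$ for constants $c_k>0$. All inverses in (6) can therefore be approximated by polynomials, uniformly in $n$. Consequently each $A_k$ has zero diagonal and bounded norm, and
$$\nu:=\max_{k\le t}\max_{i,j}|(A_k)_{ij}|\to0.\tag{9}$$

The ideal iteration starts from $z_0=0$ and computes
$$u_k=z_{k-1}+(I+\Delta)(x-z_{k-1}),\qquad z_k=-A_ku_k.\tag{10}$$
Its output is $\hat x=z_t+Q(x-z_t)$. We will show that $x-\hat x$ is asymptotically orthogonal to everything computable from the clean entries in $t$ rounds.

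### B. The Gain per Round

**Theorem 1.** *Let $(P,p)$ be delocalized. For every $t\ge0$ and $\beta\ge1$,*
$$m_t\ge\beta^{-(t+1)}\Big(\tau-\frac1N\sum_j\frac1{1+\beta\kappa_j}\Big).\tag{11}$$
*If the bracket vanishes at $\beta_*\ge1$, then $m_t\ge c\,\beta_*^{-t}/(t+1)$, where $c>0$ depends only on $c_0$. For every homogeneous pair, (3) holds.*

*Proof.* Taking $b=e_j$ in (8) gives $V_1\le V_0$. Since (8) is monotone in $V_{k-1}$, we get $V_{t+1}\le V_t$ for all $t$.

Put $w_j=\kappa_jv_{t,j}$ and $\Gamma=\Gamma_{t+1}$. Then $\Gamma_{jj}=1/(v_{t+1,j}+w_j)\ge p_j/w_j$, so
$$(P\Gamma)_{jj}=1-w_j\Gamma_{jj}\le1-p_j.$$
Using $P^2=P$, we obtain
$$\operatorname{tr}P=\operatorname{tr}\big(P\Gamma(P+\kappa V_t)\big)=\sum_j(P\Gamma)_{jj}(1+w_j)\le\sum_j(1-p_j)+Nm_t.$$
This is (11) for $\beta=1$, and it used only the first condition of Definition 2.

Now run the recursion with odds $\beta\kappa_j$, and mark its quantities with primes. Induction in (8) gives $v'_{k,j}\le\beta^kv_{k,j}$. Also $p_j'\le\beta p_j$. Hence $m_t'\le\beta^{t+1}m_t$, and the case $\beta=1$ applied to $m_t'$ proves (11).

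Next take $\beta=\beta_*(1+1/(t+1))$. The bracket is then at least $c/(t+1)$, since $\beta_*$ and the $\kappa_j$ are bounded above and below in terms of $c_0$. Moreover $\beta^{-(t+1)}\ge\beta_*^{-(t+1)}/e$. This proves the second claim.

In the homogeneous case, induction gives $V_k=v_kI+o(1)$ with $v_0=\tau$. For $w=\kappa v_{k-1}$, the diagonal of $\Gamma_k$ tends to $\tau/(1+w)+(1-\tau)/w$. Substitution in (6) gives
$$1/v_k=1/\tau+\beta_*/v_{k-1},$$
with $\beta_*$ as in (3). Solving this recursion proves (3). ∎

In the homogeneous case, the same substitution gives, in operator norm,
$$-A_k=\theta_k\Big(I-\frac{I-P}{1-\tau}\Big)+o(1),\qquad\theta_k=\frac{1-\tau}{1-\tau+\kappa v_{k-1}}.\tag{12}$$

### C. The Algorithm

Let $\psi_h(s)=se^{-s^2/2h^2}$, which is 1-Lipschitz. Let $\Psi_h$ apply $\psi_{h\sqrt n}$ to the singular values of a matrix. Up to scale, $\psi_h$ and $\Psi_h$ are the gradients of the Gaussian smoothed ℓ₀ norm and smoothed rank of [1].

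**Algorithm 1.** Input: data $Y$, warm start $L_0$, probabilities $p$, perturbation size $\eta$.

1. $h\leftarrow\eta^{4/5}$, $Z\leftarrow0$
2. **for** $k=1,\dots,t$ **do**
3. &emsp; $X\leftarrow Z+\psi_h(Y-L_0-Z)\oslash(1-p)$
4. &emsp; $Z\leftarrow-A_kX$
5. **end for**
6. **return** $L_0+Z+\psi_h(Y-L_0-Z)$

In the homogeneous case, line 4 may be replaced by the smoothed rank step
$$Z\leftarrow\theta_k\Big(X-\frac{\Psi_h(L_0+X)}{1-\tau}\Big).\tag{13}$$
Both versions are $t$-round algorithms with $\Lambda$ independent of $\eta$. Neither uses $M$.

## IV. Optimality Analysis

Throughout this section, $(P,p)$ is delocalized and $t,\Lambda$ are fixed. Define
$$H=A_t\Delta A_{t-1}\Delta\cdots\Delta A_0.$$
Its entry $(j_{t+1},j_0)$ is a sum over $j_1,\dots,j_t$. Let $H^\circ$ keep only the terms in which all $t+2$ indices are distinct.

Following [18], color the positions independently and uniformly with $0,\dots,t+1$. If $\Pi_a$ is the coordinate projection onto color $a$, then
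$$H^\circ=(t+2)^{t+2}\,\mathbb E_{\rm color}\big[\Pi_{t+1}A_t\Delta\Pi_tA_{t-1}\cdots\Delta\Pi_1A_0\Pi_0\big].\tag{14}$$
In particular, $\|H^\circ\|=O(1)$.

**Lemma 1.** *We have $\mathbb E\|H-H^\circ\|_F^2=O(\nu^2N)$, and hence $\mathbb E\|\operatorname{Diag}H\|_F^2=O(\nu^2N)$. The same holds for every product $A_t\Delta\cdots\Delta A_k$.*

*Proof.* For one factor, $H=H^\circ$. By induction it suffices to bound the terms in which $j_0,\dots,j_t$ are distinct and $j_{t+1}=j_l$ for some $l\le t$. The case $l=t$ contributes nothing, because $A_t$ has zero diagonal.

For $l<t$, use colors $0,\dots,t$. The contribution is a constant times an average of matrices
$$\operatorname{Diag}(A_t\Delta\Pi_tX)\,X',$$
where $X=A_{t-1}\Delta\Pi_{t-1}\cdots A_l$ and $X'$ have bounded norm. Given the coloring, $X$ is independent of the $\Delta_i$ of color $t$. These are independent and centered. So the $j$th diagonal entry has second moment at most
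$$C\sum_i(A_t)_{ji}^2\,\mathbb EX_{ij}^2=O(\nu^2).$$
Summing over $j$ proves the first claim. The second follows because $H^\circ$ has zero diagonal. The shorter products are handled identically. ∎

In (10), we have $x-z_k=T_kx$, where
$$T_0=I,\qquad T_k=I+A_k+A_k\Delta T_{k-1}.$$
Thus $x-\hat x=Rx$ with $R=(I-Q)T_t$.

**Lemma 2.** *We have $RPQ=(I-Q)HQ$. Both $\mathbb E\operatorname{tr}(RP)$ and $\mathbb E\|RP\|_F^2$ equal $Nm_t+o(N)$.*

*Proof.* From (6), $(I+A_k)P=V_k-A_k\kappa V_{k-1}$. Hence $B_k=T_kP-V_k$ satisfies $B_0=A_0$ and
$$B_k=A_k\Delta B_{k-1}+A_k(\Delta-\kappa)V_{k-1}.$$
It follows that
$$B_t=H+\sum_{k=1}^tA_t\Delta\cdots\Delta A_k(\Delta-\kappa)V_{k-1}.$$
Now $RP=(I-Q)(V_t+B_t)$, and (4) gives the first claim. Lemma 1 gives $\mathbb E\|\operatorname{Diag}B_t\|_F^2=o(N)$, which proves the trace formula.

Unrolling the recursion for $T_k$ gives
$$T_t=I+\sum_{k=1}^tA_t\Delta\cdots\Delta A_k(I+\Delta).\tag{15}$$
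By (4), $R=(I-Q)+RQ$. Therefore
$$\|RP\|_F^2=\langle R,RP\rangle=\operatorname{tr}(RP)+\langle RQ,H\rangle.$$
For $t=0$, the last term is zero. For $t\ge1$, condition on $\Delta_i$ and $\Delta_l$. By (15), $(RQ)_{il}$ has degree at most $t-1$ in the remaining $\Delta_j$. Every term of $H^\circ_{il}$ contains $t$ distinct ones. Thus $\mathbb E\langle RQ,H^\circ\rangle=0$, and Lemma 1 finishes the proof. ∎

We next describe the derivatives of an algorithm by tensor networks. A network is a graph with a tensor at each vertex and a matrix on each edge. Its value is the sum over all indices. Our edge matrices have bounded norm, and there are two kinds of vertices.

- A *copy vertex* with $d$ legs is $\sum_{j\le N}c_je_j^{\otimes d}$, with bounded weights $c_j$.
- A *trace vertex* with $d\ge3$ legs is the form $n^{1-d/2}\operatorname{tr}(K_1\cdots K_d)$ on complex $2n\times2n$ matrices.

We use three facts.

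**(F1)** Divide the legs of a vertex of degree two or three into nonempty input and output sets. The resulting operator has norm $O(1)$. For a copy vertex, the norm is $\max_j|c_j|$. For a trace vertex it is $\sqrt2$, since $e_{ab}\mapsto\sum_ce_{bc}\otimes e_{ca}$ is $\sqrt{2n}$ times an isometry.

**(F2)** Fixing one leg of a three-leg trace vertex to a unit vector leaves an operator of norm at most $n^{-1/2}$. Indeed, $|\operatorname{tr}(K_1K_2K_3)|\le\prod_i\|K_i\|_F$.

**(F3)** A vertex of degree at least four can be split into a tree of three-leg vertices of the same kind. Any chosen pair of cyclically adjacent legs can be placed on one of them. For trace vertices, use $\operatorname{tr}(XX')=\sum_{a,b}\operatorname{tr}(Xe_{ab})\operatorname{tr}(e_{ba}X')$.

**Lemma 3.** *Let $0<\epsilon<1/2$. Every $t$-round algorithm can be replaced by one with smooth $2\Lambda$-Lipschitz layers, changing its output at input $X$ by at most $C\epsilon(n+\|X\|_F)$, where $C$ does not depend on $\epsilon$.*

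*For $d\ge2$, the $d$th derivative of each new layer is an integral of vertices with $d+1$ legs and bounded matrices on the legs. The total weight is $O_{\epsilon,d}(1)$. Entrywise layers give copy vertices, and spectral layers give trace vertices.*

*Proof.* Convolve each $\phi_j$ with a smooth density of radius $\epsilon$. Its values change by at most $\Lambda\epsilon$, and its derivatives of positive order become bounded. Selecting a matrix of the list on each leg gives a copy vertex.

For a spectral function, rescale $g(s)$ to $g(\sqrt n\,s)/\sqrt n$ and extend it to an odd function. Put $\langle s\rangle=\sqrt{1+s^2}$ and
$$\tilde g(s)=\int g(s+\epsilon\langle s\rangle u)\,b(u)\,du,$$
where $b$ is a smooth even density supported in $[-1,1]$. Then $\tilde g$ is odd and $2\Lambda$-Lipschitz, and $|\tilde g-g|\le\Lambda\epsilon\langle s\rangle$. The layer therefore changes by at most $C\epsilon(n+\|X\|_F)$. Composing these estimates proves the first claim.

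Moving the derivatives onto the kernel gives $|\tilde g^{(d)}(s)|\le C_{\epsilon,d}\langle s\rangle^{1-d}$. For $d\ge2$, both $\tilde g^{(d)}$ and its derivative lie in $L^2$. Hence $\tilde g^{(d)}(s)=\int\mu(\omega)e^{i\omega s}d\omega$ with $\|\mu\|_{L^1}=O_{\epsilon,d}(1)$.

The Daleckii–Krein and Hermite–Genocchi formulas [19] give, for symmetric $S$,
$$D^d\tilde g(S)[K_1,\dots,K_d]=\sum_\pi\iint\mu(\omega)\,e^{i\omega s_0S}K_{\pi(1)}e^{i\omega s_1S}\cdots K_{\pi(d)}e^{i\omega s_dS}\,ds\,d\omega.$$
Here $\pi$ ranges over permutations and $s$ over the standard simplex. The layer is the upper right block of $\sqrt n\,\tilde g(S)$, where
$$S=n^{-1/2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
The exponentials are unitary and can be absorbed into the legs. The remaining factor is $n^{(1-d)/2}$, as required for a trace vertex with $d+1$ legs. ∎

The next lemma is the main step.

**Lemma 4.** *Let $F$ be a smoothed $t$-round algorithm from Lemma 3 with input $(Y,L_0,M)$. Let $L_0$ be deterministic and $L$ independent of $(M,G)$. If $J=\partial F/\partial Y$, then*
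$$\mathbb E\big\langle(I-Q)JQ,\,H\big\rangle=o(N).$$

*Proof.* If $t=0$, then $J$ is diagonal and the expression vanishes. Assume $t\ge1$. Since $\|J\|=O(1)$, Lemma 1 lets us replace $H$ by $H^\circ$. By (14), we may fix a coloring.

*Step 1: smoothing the mask.* Write $M_j=\mathbf 1\{\xi_j>a_j\}$ with independent standard Gaussians $\xi_j$. Replace $M_j$ by a smooth function $M_j'(\xi_j)\in[0,1]$, and $G_j$ by a clipped version $G_j'$. For any $\epsilon'>0$, we can arrange
$$\mathbb E\|M-M'\|_F^2+\mathbb E\|M\odot G-M'\odot G'\|_F^2\le\epsilon'N.\tag{16}$$
The clipping level and the derivatives of $M_j'$ are bounded in terms of $\epsilon'$.

By Lemma 3, the chain rule, and (F1), the Jacobians at two inputs satisfy $\|J(X)-J(X')\|_F\le C\|X-X'\|_F$. So these replacements in $(I-Q)JQ$ change the expectation by at most $C\sqrt{\epsilon'}N$, with $C$ independent of $\epsilon'$. We leave $H^\circ$ unchanged. It suffices to prove an $o(N)$ bound for each fixed $\epsilon'$.

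The modified matrix is the Jacobian in $y$, at $y=0$, of
$$\mathcal F(y,\xi)=M'\odot F\big(L+(1-M')\odot y+\sigma M'\odot G',\,L_0,\,M'\big).$$
Carry $M'$ through the layers as one more matrix. The added operations can then be absorbed into the first and last layers, so $\mathcal F$ has $t+1$ entrywise layers. The multiplication by $M'$ in the last layer creates no unbounded coefficient below: we always differentiate once in $y$, and $M'$ does not depend on $y$.

*Step 2: integration by parts.* Let $\varphi$ be the Gaussian density, and put
$$s_j(a)=\varphi(a)^{-1}\int_a^\infty\Delta_j(u)\varphi(u)\,du.$$
This function is bounded, because $\Delta_j$ is bounded and centered. For distinct $j_1,\dots,j_t$ and a bounded smooth $f$ with bounded derivatives,
$$\mathbb E[\Delta_{j_1}\cdots\Delta_{j_t}f]=\mathbb E[s_{j_1}\cdots s_{j_t}\,\partial_{\xi_{j_1}}\cdots\partial_{\xi_{j_t}}f].$$
Apply this to $f=\partial\mathcal F_{j_{t+1}}/\partial y_{j_0}$.

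The chain rule expands the resulting derivative into a bounded number of trees. Each tree has leaves $0,\dots,t+1$, with leaf $t+1$ as its root. An inner vertex is a derivative of order at least two of one layer. The edges carry products of first derivatives, so their norms are bounded. Along a path toward the root, the layers strictly increase.

The matrix $H^\circ$ adds a path through the leaves, with $A_a$ joining leaf $a$ to leaf $a+1$. Each leaf becomes a copy vertex, weighted by its color indicator and, for $1\le a\le t$, by $s_{j_a}$. By Lemma 3, it remains to show that every such network has value
$$O\big((\nu+n^{-1/2})N\big).\tag{17}$$

*Step 3: reduction to degree three.* Consider trees whose inner vertices all have degree three. Call such a tree the *comb* if, for every $1\le a\le t-1$, some edge separates the leaves $\{0,\dots,a\}$ from the others. These are all of its inner edges. The comb has inner vertices $b_1,\dots,b_t$ along the path from leaf $0$ to leaf $t+1$, and $b_a$ is joined to leaf $a$.

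Suppose that our tree has a vertex of degree at least four. By (F3), we may group its first two legs or its second and third legs. The two resulting divisions of the leaves cross, so they cannot both occur in the comb. We can therefore split all such vertices so that the final tree is not the comb. Three cases remain.

*Case 1: the tree is not the comb.* Choose $1\le a\le t-1$ such that no tree edge separates $\{0,\dots,a\}$ from the other leaves. Delete the path edge between $a$ and $a+1$.

Every remaining path edge lies on a cycle. So does every tree edge, since some remaining path edge crosses its division of the leaves. The graph is thus connected and has no bridge. Its degrees are at most three, so it has no cut vertex.

We use the $st$-numbering theorem [20]. It states that, for any edge of a 2-connected graph, the vertices can be ordered with the ends of that edge first and last, and with every other vertex having an earlier and a later neighbor. Choose an edge at leaf $a$, with $a$ first.

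Fix the index $j$ at leaf $a$. This places $e_j$ on each of its two remaining edges. The deleted edge becomes a factor of size at most $\nu$ in the weights of leaf $a+1$. Orient all edges from earlier to later vertices, except for the chosen edge, which leaves the last vertex.

Every vertex other than $a$ now has an input and an output. Apply these vertices in order, each tensored with the identity on the other open edges. By (F1), each operator has norm $O(1)$, and the one at leaf $a+1$ has norm $O(\nu)$. The value for fixed $j$ is $O(\nu)$. Summing over $j$ gives $O(\nu N)$.

*Case 2: the tree is the comb, and some $b_a$ is a trace vertex.* The network is a ladder. Its two end leaves are tensors of Frobenius norm $O(\sqrt N)$. The rung formed by leaf $a$ and $b_a$ is block diagonal in $j_a$. Each block is $b_a$ with one leg fixed to a bounded vector.

By (F1), every rung has norm $O(1)$. By (F2), one rung has norm $O(n^{-1/2})$. The value is $O(Nn^{-1/2})$.

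*Case 3: the tree is the comb, and all $b_a$ are copy vertices.* By Step 3, no vertex was split. So $b_1,\dots,b_t$ belong to strictly increasing entrywise layers. There are only $t+1$ such layers. Hence $b_1$ is in the first layer or $b_t$ is in the last.

In the first event, $j_0=j_1$, and the value is zero because $A_0$ has zero diagonal. In the second event, the index of $b_t$ is $j_{t+1}$. Let $K$ be the matrix joining $b_t$ to leaf $t$. Up to bounded weights, the last rung and the end leaf together form the tensor $A_t\odot K$. Its Frobenius norm is $O(\nu\sqrt N)$, so the ladder has value $O(\nu N)$.

This proves (17), and (9) completes the proof. ∎

**Theorem 2.** *Let $(P,p)$ be delocalized, and fix $t,\Lambda,\eta,\sigma$. Let $L=L_0+\eta P\Theta$, where $L_0$ is deterministic and $\|L_0\|_F=O(n)$. Every $t$-round algorithm $F$ with input $(Y,L_0,M)$ satisfies*
$$\operatorname{MSE}(F)\ge\frac{\eta^2m_t}{1+\eta^2/\sigma^2}-o(1).\tag{18}$$
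*The bound also holds for the best of $e^{o(N)}$ such algorithms, selected after seeing $L$ and $E$.*

*Proof.* By Lemma 3, it suffices to treat a smoothed algorithm and then let $\epsilon\to0$. Put $x=P\Theta$ and
$$\zeta=Rx-\frac\eta\sigma RP(I-Q)G.$$
Gaussian integration by parts in $\Theta$ and $G$, followed by Lemmas 2 and 4, gives
$$\mathbb E\langle F,\zeta\rangle=\eta\,\mathbb E\langle J,RP\rangle-\eta\,\mathbb E\langle J,RP(I-Q)\rangle=\eta\,\mathbb E\langle J,RPQ\rangle=o(N).$$
Lemma 2 also gives
$$\mathbb E\langle L,\zeta\rangle=\eta Nm_t+o(N),\qquad\mathbb E\|\zeta\|_F^2\le(1+\eta^2/\sigma^2)Nm_t+o(N).$$
Since $m_t$ is bounded away from zero, the Cauchy–Schwarz inequality for $\mathbb E\langle L-F,\zeta\rangle$ proves (18). The error term is uniform in $F$, since the proof applies to every sequence of algorithms.

For the last claim, make the replacements (16). They change all the errors $\|F-L\|_F$ by at most one common quantity, of mean square $O(\epsilon'N)$. Each error is now an $O_{\epsilon'}(1)$-Lipschitz function of $(\Theta,\xi,G)$. By Gaussian concentration, its mean is within $O_{\epsilon'}(1)$ of its root mean square. The expected largest deviation among $e^{o(N)}$ such functions is $o(n)$. Apply Jensen's inequality to the minimum, and let $\epsilon'\to0$. ∎

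We now return to matrices of rank $r$.

**Assumption 1.** The matrix $L_0$ has rank $r$ with $r/n\to\rho\in(0,1)$. Its nonzero singular values lie in $[c\sqrt n,C\sqrt n]$. With $P$ given by (5), the pair $(P,p)$ is delocalized.

Let $L_0^+$ be the pseudoinverse of $L_0$, and define
$$\begin{aligned}L&=\big(I+\eta(I-P_U)\Theta L_0^+\big)\big(L_0+\eta P_U\Theta\big)\\&=L_0+\eta P\Theta+\eta^2(I-P_U)\Theta L_0^+\Theta.\end{aligned}\tag{19}$$
The first line shows that $\operatorname{rank}L\le r$. The second shows that, to first order, $L-L_0$ is an isotropic Gaussian tangent vector.

**Theorem 3.** *Under Assumption 1, let $L$ be given by (19), and fix $t,\Lambda,\sigma$. There is a constant $C$ such that the following hold for all sufficiently small $\eta>0$.*

1) *Every $t$-round algorithm with input $(Y,L_0,M)$ has $\operatorname{MSE}\ge\eta^2m_t-C\eta^3-o(1)$.*
2) *Algorithm 1 has $\operatorname{MSE}\le\eta^2m_t+C\eta^{11/5}+o(1)$.*
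3) *In the homogeneous case, the second bound also holds with the smoothed rank step (13).*

*Proof.* Measure random matrices in the norm $(\mathbb E\|\cdot\|_F^2/N)^{1/2}$. Constants in this proof do not depend on $\eta$.

The matrices $(I-P_U)\Theta$ and $L_0^+\Theta$ are independent, and $\|L_0^+\|_F=O(1)$. So the last term of (19) has norm $O(\eta^2)$. Removing it changes the error of any $t$-round algorithm by $O(\eta^2)$. Theorem 2 now gives the first claim.

For the second claim, compare Algorithm 1 with (10), where $x=P\Theta$. Given $M$, the vector $x-z_k$ is centered Gaussian with bounded covariance, and it is independent of $G$. On a clean entry, we use $|\psi_h(s)-s|\le|s|^3/2h^2$. On a corrupted entry, the bounded density of $G_j$ gives $\mathbb E\psi_h(s+\sigma G_j)^2\le Ch^3$ for every $s$. Therefore
$$\psi_h\big(\eta(x-z_k)+E\big)=\eta Q(x-z_k)+O(\eta^3h^{-2}+h^{3/2}).$$
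For $h=\eta^{4/5}$, the remainder is $O(\eta^{6/5})$. All steps are Lipschitz, so induction gives $X=\eta u_k+O(\eta^{6/5})$ and $Z=\eta z_k+O(\eta^{6/5})$ in round $k$. The final error is $\eta Rx+O(\eta^{6/5})$. Lemma 2 proves the second claim.

For the third claim, by (12) and the same induction, it suffices to show that
$$\Psi_h(L_0+\eta u_k)=\eta(I-P)u_k+O(\eta^{7/5})+o(1).\tag{20}$$
Given $M$, the vector $u_k$ is centered Gaussian with bounded covariance. A union bound over nets of two unit spheres shows that its operator norm as an $n\times n$ matrix is $O(\sqrt n)$, except with exponentially small probability. The exceptional event contributes $o(1)$.

In the singular bases of $L_0$, write $L_0=S\oplus0$, and write $W=\eta u_k$ in blocks $W_{ab}$. Define the skew-symmetric matrices
$$K_1=\begin{pmatrix}0&-(W_{21}S^{-1})^T\\W_{21}S^{-1}&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&S^{-1}W_{12}\\-(S^{-1}W_{12})^T&0\end{pmatrix}.$$
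Both have operator norm $O(\eta)$. With $B=(S+W_{11})\oplus W_{22}$, expansion of the exponentials gives
$$\|L_0+W-e^{K_1}Be^{K_2}\|=O(\eta^2\sqrt n).$$
The singular values of $S+W_{11}$ are of order $\sqrt n$, and those of $W_{22}$ are $O(\eta\sqrt n)$. Hence
$$\|\Psi_h(B)-0\oplus W_{22}\|\le C\sqrt n\,\big(e^{-c/h^2}+\eta^3h^{-2}\big).$$
The map $\Psi_h$ commutes with the two rotations and is 1-Lipschitz in the Frobenius norm. The rotations change $0\oplus W_{22}$ by $O(\eta^2\sqrt n)$ in operator norm. Since $0\oplus W_{22}=(I-P)W$ and $\|\cdot\|_F\le\sqrt n\|\cdot\|$, this proves (20). ∎

## V. Numerical Values and Applications

The numbers in this section are evaluations of the formulas, not simulations.

### A. Gaussian Factors Without a Warm Start

**Corollary 1.** *Let $L=\Phi_1\Phi_2^T/\sqrt r$, with independent standard Gaussian $n\times r$ factors and $r/n\to\rho\in(0,1)$. Let $p_j=p\in(0,1)$, and put*
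$$a=(\rho^{-1/2}-1)^2,\qquad\beta_1=\frac{(1-p)(1-\rho)}{p\rho}.$$
*For fixed $t,\Lambda,\sigma$, every $t$-round algorithm with input $(Y,M)$ satisfies*
$$\liminf_{n\to\infty}\operatorname{MSE}\ge\frac{a\sigma^2}{a+\sigma^2}\cdot\frac{p\rho}{1+\beta_1+\dots+\beta_1^t}.$$

*Proof.* Fix $\eta^2<a$, and let $P_V$ project onto the range of $\Phi_2$. With probability tending to one, the nonzero eigenvalues of $\Phi_2\Phi_2^T/r$ exceed $\eta^2$, and the entries of $P_V-\rho I$ are uniformly $o(1)$.

Given such a $\Phi_2$, the matrix $L$ has the law of $L_0+\eta\Theta P_V$. Here $L_0$ is independent of $\Theta$ and has independent Gaussian rows with covariance $\Phi_2\Phi_2^T/r-\eta^2P_V$. Also $\|L_0\|_F\le2n$ with probability tending to one.

Condition on $\Phi_2$ and $L_0$. The projection $X\mapsto XP_V$ is homogeneous, with $\tau\to\rho$. Theorem 2 holds for all sequences, so it applies uniformly over these conditioned values. Use (3) with $\tau=\rho$, and let $\eta^2\to a$. ∎

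**Remark 3.** The selection statement of Theorem 2 passes to Theorem 3 and Corollary 1 with the same proofs. This covers the initial width $\delta_1$ of LSD-SN, which is computed from $\|Y\|$. Its output has the form $\delta_1F(Y/\delta_1)$, with $F$ Lipschitz and $F(0)=0$. Rounding $\delta_1$ to a geometric grid of ratio $1+1/n$ in $[e^{-n},e^n]$ therefore has a negligible effect. The grid has $O(n^2)$ points.

### B. Comparison

Table I lists the limiting gains per round for the ranks and sparsities in Tables I–V of [1]. The local gain is $10\log_{10}\beta_*$, and it is attained in the homogeneous case. The cold-start gain $10\log_{10}\beta_1$ is only an upper bound.

**TABLE I. Limiting Gain per Round**

| $r/n$ | $p$ | Local optimum (dB) | Cold-start bound (dB) |
|---|---|---|---|
| 0.05 | 0.05 | 22.5 | 25.6 |
| 0.05 | 0.10 | 19.2 | 22.3 |
| 0.10 | 0.20 | 12.3 | 15.6 |
| 0.10 | 0.30 | 10.0 | 13.2 |
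| 0.10 | 0.40 | 8.1 | 11.3 |

For example, take $\rho=0.1$, $p=0.2$, and $\sigma\ge1$. Corollary 1 bounds the limiting signal-to-noise ratio by $18+15.6t$ dB, so reaching 250 dB requires at least 15 rounds. For comparison, the schedule $\alpha=0.8$, $K=3$ in [1] shrinks the smoothing width by 0.65 dB per round.

### C. The Outlier Amplitudes

Some condition on the amplitudes is necessary. In the main synthetic tests of [1], the outliers are exactly $\pm1$, while the entries of $L$ tend to zero uniformly. Rounding $Y$ then recovers $E$ without any SVD, and a fixed Lipschitz map can do this rounding. Our lower bounds concern Gaussian amplitudes on a fixed scale relative to the entries of $L$.

## VI. Conclusion

We determined the least local error achievable in a fixed number of SVD rounds by algorithms with dimension-free Lipschitz constants and memory. The result holds at proportional rank, for independent Gaussian outliers, near every well-conditioned matrix with a delocalized tangent space. The gain per round is limited by the counting equation (2). In the homogeneous case, the Gaussian smoothed ℓ₀ steps attain the optimum after retuning, so no other Lipschitz smoothing family improves on them locally.

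We have not shown that the local rate can be attained from a cold start, and we do not claim that Corollary 1 is sharp. Bounds for discontinuous maps, or for a number of rounds growing with $n$, also remain open.
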